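# Rank determination by Lanczos bidiagonalization in Prony's method and its sharp limits for noisy data

Claude

*Autonomous unpublished manuscript*

## Abstract

The matrix pencil variant of Prony's method recovers an exponential sum with $m$ terms from the reduced SVD of an $N\times N$ matrix $T$ of samples. Bosner proposed to find an unknown $m$ by Lanczos bidiagonalization: stop at the first coefficient below a tolerance of the size of the noise, and take the size $r$ of the bidiagonal factor. We determine how far $r$ can exceed $m$, in exact arithmetic, when the samples have relative error $\varepsilon$.

Without restarts, $r\le\lceil 3m/2\rceil$ whenever the tolerance is at least the spectral norm of the perturbation of $T$. With the tolerance equal to that norm, ordinary data attain this bound with probability tending to one as $N\to\infty$. They consist of $m\ge2$ unit coefficients, random nodes, random noise of level $N^{-a}$ with $0<a<1/2$, and a random starting vector. On these data every tolerance either overestimates the rank or gives a factorization whose relative error tends to one.

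For fixed $N\ge 2m$, $\varepsilon\to0$ and a random starting vector, we find the exact worst case for each tolerance $\varepsilon^\theta\|T\|_F$ with $0<\theta<1$ and $1/\theta\notin\mathbb N$. Overestimation is excluded only for $\theta<1/m$. With restarts, and a tolerance well inside the singular value gap, the sharp bound becomes $2m$.

## 1 Introduction

Prony's method identifies an exponential sum

$$f(k)=\sum_{j=1}^m c_je^{-2\pi\iota\langle t_j,k\rangle}=\sum_{j=1}^m c_jz_j^k,\qquad k\in\mathbb Z^d, \tag{1}$$

with distinct nodes $t_j\in[0,1)^d$ and nonzero coefficients $c_j$, from finitely many samples. The matrix pencil variant of Ehler, Kunis, Peter and Richter [2] starts from

$$T=[f(k-k')]_{k,k'\in I_n},\qquad I_n=\{0,\dots,n\}^d,\qquad N=(n+1)^d .$$

The rank of $T$ is at most $m$, and it equals $m$ for large $n$. The reduced SVD of $T$ is used to compress $d$ shifted sample matrices to order $m$, and their joint eigenvalues are the $z_j$. So the rank of $T$ decides how many terms the method returns.

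Bosner [1] accelerated this method and analyzed it for samples $\tilde f(k)$ with

$$|\tilde f(k)-f(k)|\le\varepsilon|f(k)|. \tag{2}$$

The available matrix is then $\tilde T=T+\Delta T$. Its singular values $\tilde\sigma_1\ge\tilde\sigma_2\ge\cdots$ satisfy

$$\tilde\sigma_{m+1}\le\|\Delta T\|_2\le\varepsilon\|T\|_F . \tag{3}$$

When nothing is known about $m$, [1, Subsection 2.1] replaces the full SVD by the bidiagonalization of Golub and Kahan [3]. The rank is read from the size of the bidiagonal factor, and for noisy data the tolerance is raised to the size of the perturbation.

> **Algorithm 1: Rank determination by Lanczos bidiagonalization**
>
> **Input:** $\tilde T$, a unit vector $v_1$, a tolerance $\tau$. Put $\beta_1u_0=0$.
>
> For $i=1,2,\dots$:
> 1. Compute $\alpha_iu_i=\tilde Tv_i-\beta_iu_{i-1}$. If $\alpha_i\le\tau$, return $r=i-1$.
> 2. Compute $\beta_{i+1}v_{i+1}=\tilde T^*u_i-\alpha_iv_i$. If $\beta_{i+1}\le\tau$, return $r=i$.
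>
> Here $\alpha_i$ and $\beta_{i+1}$ are the norms of the right-hand sides.

We write $\gamma_1,\gamma_2,\gamma_3,\dots$ for the coefficients $\alpha_1,\beta_2,\alpha_2,\dots$ of this recurrence, and $L$ for the number of them accepted before the stop. Then $r=\lceil L/2\rceil$, and the cost is $L+1$ matrix–vector products. To guard against an early stop, [1] also restarts the process from random vectors.

Without noise, a single run ends after at most $m$ steps, as follows from Paige's analysis [4]. Xu and Kailath [5] studied the Lanczos process for small perturbations of a fixed signal, and Potts and Tasche [6] used partial bidiagonalization in ESPRIT. Gazzola, Onunwor, Reichel and Rodriguez [7] bounded products of Lanczos coefficients by products of singular values. An estimate of that type gives $\tau^r<\tilde\sigma_1^m\tilde\sigma_{m+1}^{r-m}$ for $r>m$, which does not restrict $r$ when $\tau=\tilde\sigma_{m+1}$.

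It is also known that clusters can change the Lanczos coefficients strongly [8]. The convergence bounds of Meyer, Musco and Musco [9] for one starting vector grow with the logarithm of the inverse singular value gaps. Lower bounds for general matrix–vector algorithms, such as [10], concern the cost of approximation up to constant factors. To our knowledge, neither a sharp bound for the output of Algorithm 1 nor its value for random Prony data has been known.

The goal of this paper is to provide both. The first three results concern Algorithm 1 without restarts.

- If $\tau\ge\tilde\sigma_{m+1}$, then $r\le\lceil3m/2\rceil$ for all data and all starting vectors (Theorem 1).
- Let $N\ge2m$ be fixed, $\varepsilon\to0$, and $\tau=\varepsilon^\theta\|T\|_F$ with $\frac1{p+1}<\theta<\frac1p$ for an integer $p\ge1$. For a random starting vector, the worst case is exactly $r=m+\lceil\frac12\lfloor\frac{m-1}p\rfloor\rceil$, up to events of vanishing probability (Theorem 3).
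- Take $m\ge2$ unit coefficients, and random nodes, noise and starting vector, with $\varepsilon=N^{-a}$ and $N\to\infty$. With probability tending to one, the tolerance $\|\Delta T\|_2$ gives $r=\lceil3m/2\rceil$ if $0<a<1/2$. The tolerance $\varepsilon\|T\|_F$ gives $r=m+\lceil\frac{m-1}{2a+1}\rceil$ if $a>1$ and this fraction is not an integer (Theorem 4).
- With restarts, $r\le2m$ if $2\tilde\sigma_{m+1}\le\tau\le\tilde\sigma_m/(2m+4)$ and $\tau>0$ (Theorem 2). An error in a single sample can give equality (Section 4).

All computations are in exact arithmetic. A *random vector* is uniform on the unit sphere of the space in question, and is otherwise independent of the data. For a random $v$ and a fixed unit vector $x$ in a complex space of dimension at most $N$,

$$\mathbb P(|x^*v|^2\le t)\le Nt. \tag{4}$$

*Random noise* means $\tilde f(k)=f(k)(1+\varepsilon\xi_k)$, where the $\xi_k$ are independent and uniform on the complex unit disc. It satisfies (2). We use the standard singular value inequalities [11] freely, and singular values with an index beyond the size of a matrix are zero.

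## 2 Upper bounds for the computed rank

In this section $\tilde T$ may be any nonzero $N\times N$ matrix.

### 2.1 Lanczos bidiagonalization method

Number the accepted vectors $v_1,u_1,v_2,u_2,\dots$ by $0,1,\dots,L$. Collect the $u_i$ in $U$ and the $v_i$ in $V$. The bidiagonal factor is $B=U^*\tilde TV$. Its rows carry the odd numbers and its columns the even numbers. Its only nonzero entries are the $\gamma_k$, $k\le L$, where $\gamma_k$ joins the numbers $k-1$ and $k$. The $i$-th singular value of any submatrix of $B$ is at most $\sigma_i(B)\le\tilde\sigma_i$.

We may assume $L\ge1$, so that $\tau<\tilde\sigma_1$. Any $2q$ consecutive numbers determine a $q\times q$ submatrix $W$, which we call a *window* of order $q$. It is triangular, with $q$ accepted coefficients on its diagonal. Hence

$$\sigma_{\min}(W)\ge\frac{|\det W|}{\tilde\sigma_1^{\,q-1}}>\tilde\sigma_1\Big(\frac{\tau}{\tilde\sigma_1}\Big)^q. \tag{5}$$

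A window that starts at the number $0$ has $\gamma_1$ on its diagonal, so it also satisfies

$$\sigma_{\min}(W)\ge\gamma_1(\tau/\tilde\sigma_1)^{q-1}. \tag{6}$$

Windows separated by one unused number form a block diagonal submatrix. In this way $w$ windows of total order $m+1$ occupy $2m+1+w$ numbers, so they fit whenever $L\ge2m+w$.

Let $p\ge1$ be an integer. For $w=\lfloor m/p\rfloor+1$, all orders can be chosen at most $p$. If these windows fit, (5) gives
$$\sigma_{m+1}(B)>\tilde\sigma_1(\tau/\tilde\sigma_1)^p.$$
For $m\ge1$ and $w=\lfloor(m-1)/p\rfloor+1$, the first order can be chosen at most $p+1$ and the others at most $p$. If these windows fit, (5), (6) and $\gamma_1\le\tilde\sigma_1$ give
$$\sigma_{m+1}(B)\ge\gamma_1(\tau/\tilde\sigma_1)^p.$$
We have proved the following.

**Theorem 1.** *Let $m\ge0$ and $p\ge1$ be integers, and let $v_1$ be any unit vector.*

(a) *If $\tilde\sigma_{m+1}\le\tilde\sigma_1(\tau/\tilde\sigma_1)^p$, then $L\le2m+\lfloor m/p\rfloor$.*

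(b) *If $m\ge1$ and $\tilde\sigma_{m+1}<\gamma_1(\tau/\tilde\sigma_1)^p$, then $L\le2m+\lfloor(m-1)/p\rfloor$.*

(c) *If $\sigma_{m+1}(B)\le\tau$, and in particular if $\tilde\sigma_{m+1}\le\tau$, then $L\le3m$ and $r\le\lceil3m/2\rceil$.*

### 2.2 Lanczos method with restarts

The restarts are described in [1] for $\tau=0$, and we extend them as follows. When a run stops, the vector that was to be computed next is replaced by a unit vector orthogonal to the earlier vectors of its kind, $u$ or $v$. A new run starts from it, with full reorthogonalization. If the first coefficient of this run is at most $\tau$, the vector is discarded and the method ends. For $\tau=0$ this is the null space test of [1]. The output $r$ is again the number of retained vectors $u_i$, so restarts never decrease it.

Assume that $\tau>0$ and

$$2\tilde\sigma_{m+1}\le\tau\le\frac{\tilde\sigma_m}{2m+4}. \tag{7}$$

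Run number $s$ acts on the compression $M_s$ of $\tilde T$ to the orthogonal complements of the earlier vectors, with $M_1=\tilde T$. Let it accept $L_s$ coefficients and have the factor $B_s$. In suitable orthonormal bases,

$$M_s=\begin{bmatrix}B_s&E_s\\0&M_{s+1}\end{bmatrix}\quad\text{or}\quad M_s=\begin{bmatrix}B_s&0\\E_s&M_{s+1}\end{bmatrix}.$$

Here $\|E_s\|_2$ is the rejected coefficient, so it is at most $\tau$. For $s\le m+2$ put

$$\Lambda_s=\tilde\sigma_m-(s-1)\tau,\qquad \eta_s=\tilde\sigma_{m+1}\tilde\sigma_m/\Lambda_s .$$

By (7) we have $\Lambda_s\ge\tilde\sigma_m/2>2\tau$ and $\eta_s\le\tau$.

Suppose that $s\le m+1$, that $M_s$ has $\mu$ singular values of size at least $\Lambda_s$, and that its other singular values are at most $\eta_s$. This is true for $s=1$ with $\mu=m$. By Weyl's inequality, $B_s$ and $M_{s+1}$ together have $\mu$ singular values of size at least $\Lambda_{s+1}$, which we call *large*. Their other singular values are at most $2\tau$.

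Let $x>0$ be one of the others. Compress $M_s$ to the singular vectors of $B_s$ and $M_{s+1}$ that belong to $x$ and to the large values. Up to transposition, the result is a matrix
$$\begin{bmatrix}D_1&F\\0&D_2\end{bmatrix}$$
of order $\mu+1$, with diagonal $D_1,D_2$ and $\|F\|_2\le\tau$. Only one of $D_1,D_2$ contains $x$, so the inverse has norm at most

$$\frac1x+\frac{\tau}{x\Lambda_{s+1}}=\frac{\Lambda_s}{x\Lambda_{s+1}} .$$

Therefore $x\Lambda_{s+1}/\Lambda_s\le\sigma_{\mu+1}(M_s)\le\eta_s$, that is, $x\le\eta_{s+1}$. This continues the induction. It also shows that every singular value of $B_s$ is either large or at most $\tau$.

Let $B_s$ have $m_s$ large singular values. Then $\sum_s m_s\le m$, and $L_s\le3m_s$ by Theorem 1(c). Each retained run after the first has $L_s\ge1$, hence $m_s\ge1$. If $m+1$ runs are retained, no large value remains, so $\|M_{m+2}\|_2\le\tau$ and the method ends. The number of retained vectors is thus

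$$\sum_s(L_s+1)\le3m+(m+1).$$

They alternate between $v$ and $u$, beginning with $v$, so $r\le2m$. Each of them costs one product, and the final test costs one more.

Finally, $\sum_sm_s=m$ unless the test ends the method at some $s\in\{2,\dots,m+1\}$ while $\|M_s\|_2\ge\tilde\sigma_m/2$. For a random restart vector, (4) bounds the probability of this by $4N\tau^2/\tilde\sigma_m^2$ for each $s$.

**Theorem 2.** *Let $m\ge1$, and let $\tau>0$ satisfy (7). For all starting and restart vectors, the method with restarts returns $r\le2m$ after at most $4m+2$ products. For random restart vectors, the factors $B_s$ together have exactly $m$ singular values above $\tau$, with probability at least $1-4mN\tau^2/\tilde\sigma_m^2$.*

## 3 Numerical analysis

We now show that noisy Prony data attain the bounds of Subsection 2.1. Throughout this section $d$ and $m\ge2$ are fixed and $v_1$ is random. The limit is $\varepsilon\to0$ in Subsection 3.2 and $n\to\infty$ in Subsection 3.3.

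We write $X\lesssim Y$ if $X/Y$ is bounded in probability in that limit, and $X\asymp Y$ if also $Y\lesssim X$. For random quantities, $o(\cdot)$ refers to convergence in probability. *With high probability* means with probability tending to one.

### 3.1 Lanczos coefficients for clustered singular values

Let $w_j$ be the squared modulus of the component of $v_1$ along the $j$-th right singular vector of $\tilde T$. Given $\tilde T$, the vector $(w_1,\dots,w_N)$ is uniform on the simplex. Let $\nu$ be the measure that puts the mass $w_j/2$ at each of the points $\pm\tilde\sigma_j/N$.

Bidiagonalization is the Hermitian Lanczos process for $\begin{bmatrix}0&\tilde T\\\tilde T^*&0\end{bmatrix}$ with the starting vector $(0,v_1)$. So the $\gamma_k/N$ are the recurrence coefficients of the orthonormal polynomials of $\nu$. The classical determinant formulas [12, Section 2.2] read

$$\Big(\frac{\gamma_k}N\Big)^2=\frac{D_{k+1}(\nu)D_{k-1}(\nu)}{D_k(\nu)^2},\qquad
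D_k(\nu)=\sum_{\lambda_1<\dots<\lambda_k}\ \prod_i\nu(\{\lambda_i\})\prod_{i<j}(\lambda_i-\lambda_j)^2 . \tag{8}$$

Here $D_0=1$, and $D_k$ is the $k\times k$ Hankel determinant of the moments.

In both applications below, $\tilde\sigma_j/N\to1$ for $j\le m$ and $\tilde\sigma_{m+1}/N\to0$. We split $\nu=\nu_-+\nu_0+\nu_+$ into its parts near $-1$, $0$ and $1$. With high probability, points from different parts have distances between $1/2$ and $3$. Grouping the terms in (8) by the number of points taken from each part gives

$$D_k(\nu)\asymp\max_{i+b+b'=k}D_i(\nu_0)\,D_b(\nu_+)\,D_{b'}(\nu_+). \tag{9}$$

Note that $D_b(\nu_+)=0$ for $b>m$. Suppose that there are positive numbers $x_0\ge x_1\ge\cdots$ and $y_0\ge\dots\ge y_{m-1}$ with

$$D_i(\nu_0)\lesssim(x_0\cdots x_{i-1})^2\ \ \text{for each } i,\qquad D_b(\nu_+)\asymp(y_0\cdots y_{b-1})^2\ \ \text{for } b\le m, \tag{10}$$

where the first relation holds with $\asymp$ for $i\le I$.

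Merge the $x_i$ and two copies of each $y_b$ into one list $\pi_0\ge\pi_1\ge\cdots$. The largest product in (9) comes from the $k$ largest members of this list. Thus $D_k(\nu)\asymp(\pi_0\cdots\pi_{k-1})^2$, provided these members include at most $I$ of the $x_i$. By (8),

$$\gamma_k\asymp N\,\frac{\pi_k}{\pi_{k-1}}\qquad\text{if }\pi_0,\dots,\pi_k\text{ include at most }I\text{ of the }x_i. \tag{11}$$

This greedy rule is an analogue of Bhargava's $P$-orderings [13]. It says that each term of the signal takes two coefficients, and that each $x_i$ falling between the $y_b$ inserts one more.

### 3.2 The worst case for a given tolerance

Let $N\ge2m$ and an integer $p\ge1$ be fixed. Write $\tau=\vartheta\|T\|_F$, and let $\varepsilon\le1$.

First consider arbitrary data satisfying (1) and (2). If $\tilde T=0$, then $L=0$. Otherwise $\tilde\sigma_1\le2\|T\|_F$ and $\gamma_1\ge\sqrt{w_1}\,\tilde\sigma_1$, so

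$$\gamma_1(\tau/\tilde\sigma_1)^p\ge2^{1-p}\sqrt{w_1}\,\vartheta^p\|T\|_F .$$

By (3) and (4), the hypothesis of Theorem 1(b) fails with probability at most $4^{p-1}N\varepsilon^2\vartheta^{-2p}$.

For the matching example, take any $m$ distinct nodes from the grid $\frac1{n+1}I_n$. Put $\phi(z)=[z^k]_{k\in I_n}$. The vectors $\phi(z)/\sqrt N$ for the $N$ grid points form the orthonormal Fourier basis. Hence $T=\sum_jc_j\phi(z_j)\phi(z_j)^*$ has the nonzero singular values $N|c_j|$.

Choose unimodular $\omega_j$ such that $f_0(k)=\sum_j\omega_jz_j^k$ never vanishes. Almost every choice will do, since $f_0$ is periodic. Put $l_1=i_1=0$. For $j\ge2$, define integers $l_j\in\{1,\dots,p\}$ and $i_j\ge0$ by $j-1=pi_j+l_j$. The coefficients are

$$c_j=\omega_j\big(1+l_jh+5\sqrt m\,i_jh^2\big),\qquad h=\varepsilon^{1/(p+1)}, \tag{12}$$

and the noise is random. The vectors $\phi(z_j)$ are orthogonal and $|c_j|\to1$, so these data are as well conditioned as possible in the limit.

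*The large singular values.* For small $\varepsilon$, (3) gives $\|\Delta T\|_2/N\le2\sqrt m\,h^2$. So the points of $\nu_+$ lie within $2\sqrt m\,h^2$ of the numbers $|c_j|$. Two of them have distance $\asymp h^2$ if their values of $l_j$ agree, and $\asymp h$ otherwise. All weights are $\asymp1$, because $N$ is fixed.

A choice of $b$ points, of which $b_l$ have $l_j=l$, therefore contributes to $D_b(\nu_+)$ a term of order $h^{2e}$, where

$$e=\binom b2+\sum_l\big(0+1+\dots+(b_l-1)\big).$$

The last sum adds up $b$ members of the nondecreasing list $i_1,\dots,i_m$. It is smallest for the choice $j=1,\dots,b$, where it equals $i_1+\dots+i_b$. So (10) holds with $y_b=h^{b+i_{b+1}}$. For $b=0$ the exponent is $0$. For $b=1,\dots,m-1$ the exponents are $b+\lfloor(b-1)/p\rfloor$, which are the first $m-1$ positive integers not divisible by $p+1$.

*The small singular values.* As $\varepsilon\to0$, the matrix $\Delta T/\varepsilon$ tends to $E=[f_0(k-k')\xi_{k-k'}]$. Let $E_{22}$ be the compression of $E$ to the other $N-m$ Fourier vectors. In the Fourier basis, block elimination by two matrices of the form $I+O(\varepsilon)$ turns $\tilde T$ into

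$$\big(N\operatorname{diag}(c_j)+O(\varepsilon)\big)\oplus\varepsilon\big(E_{22}+o(1)\big).$$

Hence $\tilde\sigma_{m+i}/\varepsilon\to\sigma_i(E_{22})$.

These limits are almost surely distinct. Indeed, the discriminant of the characteristic polynomial of $E_{22}^*E_{22}$ is a polynomial in the real and imaginary parts of the $\xi_k$. Since $f_0$ has no zeros, we can choose $\xi$ so that $f_0(k)\xi_k$ is an exponential sum over the whole grid with distinct positive coefficients. For this choice the discriminant is not zero, so its zero set has measure zero.

As $N-m\ge m$, (10) holds with $x_i=\varepsilon^i=h^{(p+1)i}$ and $I=m$.

*The merged list.* In powers of $h$, the list begins with $0,0,0$. It continues through the positive integers, taking the multiples of $p+1$ once and the others twice. No integer is skipped until all $2m$ copies of the $y_b$ and the terms $x_0,\dots,x_{\lfloor(m-1)/p\rfloor}$ have appeared. By (11), each of the first $2m+\lfloor(m-1)/p\rfloor$ coefficients is of order $N$ or $Nh$. All of them are accepted if $\vartheta=o(h)$.

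**Theorem 3.** *Fix $m\ge2$, $N\ge2m$ and an integer $p\ge1$. Run Algorithm 1 with a random $v_1$ and $\tau=\vartheta\|T\|_F$.*

(a) *For every sum (1) and every noise (2) with $\varepsilon\le1$, we have $L\le2m+\lfloor(m-1)/p\rfloor$ with probability at least $1-4^{p-1}N\varepsilon^2\vartheta^{-2p}$.*

(b) *For the sums (12) with random noise, let $\varepsilon\to0$ and $\vartheta=o(\varepsilon^{1/(p+1)})$. Then $L\ge2m+\lfloor(m-1)/p\rfloor$ with high probability.*

For $\vartheta=\varepsilon^\theta$ with $\frac1{p+1}<\theta<\frac1p$ the two bounds agree, and the worst case is

$$r=m+\Big\lceil\frac12\Big\lfloor\frac{m-1}p\Big\rfloor\Big\rceil .$$

The case $p=1$ of (b) shows that every $\vartheta=o(\sqrt\varepsilon)$ can give $r\ge\lfloor3m/2\rfloor$. This covers all fixed multiples of $\varepsilon\|T\|_F$ and of $\varepsilon\|T\|_2$, which are the two noise scales used for rank decisions in [1].

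Part (b) with $p=m-1$ and part (a) with $p=m$ show that the threshold for excluding overestimation is $\vartheta\asymp\varepsilon^{1/m}$. In contrast, the full SVD finds the rank of these examples with $\vartheta=\varepsilon$.

### 3.3 Random data

The coefficients (12) were tuned to the noise level. We now take $c_1=\dots=c_m=1$, independent uniform nodes, and random noise independent of the nodes. Let $n\to\infty$ with

$$\varepsilon=N^{-a},\qquad a>0,\quad a\ne\tfrac12 .$$

*Size of the noise.* We have $\Delta T=\varepsilon\sum_lf(l)\xi_lJ_l$, where $l\in\{-n,\dots,n\}^d$ and $J_l$ has ones in the positions $k-k'=l$ and zeros elsewhere. There are at most $2^dN$ terms, with $|f(l)|\le m$ and $\|J_l\|_2\le1$.

In the expansion of $\operatorname{tr}(\Delta T^*\Delta T)^q$, a term has nonzero expectation only if the indices of its factors $\bar\xi$ are a permutation of those of its factors $\xi$. For $s_j=\sigma_j(\Delta T)/(\varepsilon\sqrt N)$ we therefore have

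$$\mathbb E\,\frac1N\sum_js_j^{2q}\le q!\,(2^dm^2)^q,\qquad \frac1N\sum_js_j^2\le m^2 . \tag{13}$$

The second bound holds because the entries of $\Delta T$ have modulus at most $\varepsilon m$. The first gives $\|\Delta T\|_2\lesssim\varepsilon N^{1/2+1/(2q)}$ for each $q$. Thus

$$\|\Delta T\|_2=o(\sqrt N),\qquad\text{and}\qquad \|\Delta T\|_2=o(1)\ \text{ if }a>\tfrac12 . \tag{14}$$

We shall also use the quantities

$$g(z)=\frac{\phi(z)^*\Delta T\phi(z)}N=\varepsilon\sum_l\kappa_lf(l)\xi_l\bar z^{\,l},\qquad \kappa_l=\prod_{\ell=1}^d\Big(1-\frac{|l(\ell)|}{n+1}\Big).$$

Let $\psi$ be a fixed nonzero sum of the form (1), with any number of terms. Its mean square over growing cubes tends to the sum of the squared moduli of its coefficients. Since $\kappa_l\ge2^{-d}$ for $\|l\|_\infty\le n/2$, it follows that $\sum_l\kappa_l^2|\psi(l)|^2\asymp N$. The central limit theorem for uniformly bounded independent summands then gives

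$$\operatorname{Re}\sum_l\kappa_l|\psi(l)|\xi_l\ \text{ is asymptotically normal with variance }\asymp N. \tag{15}$$

Multiplying the summands by fixed phases does not change the distribution. We apply (15) conditionally on the nodes. A relation $\asymp$ that holds for almost all fixed nodes also holds unconditionally.

*The large singular values.* Put $Z=[\phi(z_1)\ \cdots\ \phi(z_m)]$. Then $T=ZZ^*$ and $Z^*Z=NI+G$, where $G_{jj}=0$ and

$$G_{ij}=\prod_{\ell=1}^d\frac{1-\zeta_j(\ell)/\zeta_i(\ell)}{1-z_j(\ell)/z_i(\ell)}\quad(i\ne j),\qquad \zeta_j(\ell)=z_j(\ell)^{n+1}. \tag{16}$$

These entries are bounded by
$$K=\max_{i\ne j}\prod_\ell\frac2{|z_i(\ell)-z_j(\ell)|},$$
which is almost surely finite and does not depend on $n$. Together with (14), this puts us in the setting of Subsection 3.1. We claim that

$$|\tilde\sigma_i-\tilde\sigma_j|\asymp\max\{1,\varepsilon\sqrt N\},\qquad1\le i<j\le m. \tag{17}$$

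First let $a>1/2$. By (14), $\tilde\sigma_j=N+\lambda_j(G)+o(1)$, where $\lambda_j$ is the $j$-th largest eigenvalue. The pair $(z,\zeta)$ converges in distribution to a uniform point of the torus of dimension $2md$, since each nontrivial character has mean zero for large $n$. So it suffices to show that (16), with independent variables $z$ and $\zeta$, has simple eigenvalues almost everywhere. Its discriminant is a rational function, and hence one example is enough.

Take $z_j(\ell)=e^{\iota jt}$ and $\zeta_j(\ell)=z_j(\ell)^m$, and let $t\to0$. Then $G+m^dI$ is the Gram matrix of the columns of
$$\big[e^{\iota jt(k(1)+\dots+k(d))}\big]_{k\in I_{m-1},\ j\le m}.$$
Every $q\times q$ minor of this matrix is a polynomial multiple of the Vandermonde determinant of the corresponding numbers $e^{\iota jt}$, and one choice of rows gives that determinant itself. By the Cauchy–Binet formula, the product of the $q$ largest eigenvalues of the Gram matrix has order $t^{q(q-1)}$. So these eigenvalues have the orders $1,t^2,\dots,t^{2m-2}$, which is the known scaling for a collinear cluster [14]. They are distinct for small $t$, and (17) follows.

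Now let $a<1/2$. The matrix $Q=Z(NI+G)^{-1/2}$ has orthonormal columns, and

$$\tilde T=NQQ^*+F,\qquad F=QGQ^*+\Delta T,\qquad\|F\|_2=o(\sqrt N).$$

We use the quadratic residual bound [15]: if the diagonal blocks of a Hermitian $2\times2$ block matrix have spectra at distance $\Gamma>0$, then deleting the off-diagonal blocks $R$ and $R^*$ changes each ordered eigenvalue by at most $\|R\|_2^2/\Gamma$. We apply it to the Hermitian matrix of Subsection 3.1, split along the range of $\frac1{\sqrt2}\begin{bmatrix}Q\\Q\end{bmatrix}$. Here $\|R\|_2\le\|F\|_2$ and $\Gamma\ge N-2\|F\|_2$, so

$$\tilde\sigma_j=N+\lambda_j\big(G+\tfrac12Q^*(\Delta T+\Delta T^*)Q\big)+o(1),\qquad j\le m.$$

Moreover $Q^*\Delta TQ=Z^*\Delta TZ/N+o(1)$. For $i\ne j$, summing geometric series gives $|\phi(z_i)^*J_l\phi(z_j)|\le K$. So the off-diagonal entries of $Z^*\Delta TZ/N$ have modulus at most $2^dm\varepsilon K$.

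Consequently, up to their order and errors $\lesssim1$, the large singular values are $N+\operatorname{Re}g(z_j)$. The sum $\psi(l)=f(l)(z_i^l-z_j^l)$ is almost surely nonzero, because $z_i^{2l}$ occurs in it with coefficient one. By (15),
$$|\operatorname{Re}g(z_i)-\operatorname{Re}g(z_j)|\asymp\varepsilon\sqrt N\to\infty .$$
This completes the proof of (17).

Since $w_j\asymp1/N$ for $j\le m$, (8) and (17) give the second relation in (10) with

$$y_b=N^{-1/2-b\min\{1,\,a+1/2\}} . \tag{18}$$

*The small singular values.* Let $\hat\nu_0$ be $\nu_0$ with its points divided by $\varepsilon/\sqrt N$. We show that $D_i(\hat\nu_0)\asymp1$ for every $i$. Since $\tilde\sigma_{m+j}\le\sigma_j(\Delta T)$ and each weight has conditional mean $1/N$, (13) bounds all moments of $\hat\nu_0$ in expectation. Hence $D_i(\hat\nu_0)\lesssim1$.

For the lower bound we show that $\hat\nu_0$ spreads over arbitrarily many separated intervals. For symmetric Toeplitz matrices with identically distributed entries, the corresponding unbounded support was proved in [16]. Fix the nodes and a number $R>0$. The $g(z)$, for $z$ on the grid, are the diagonal entries of $\Delta T$ in the Fourier basis. Their moduli are weakly majorized by the singular values of $\Delta T$, so

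$$\frac1N\sum_j(s_j-R)_+\ \ge\ \Phi:=\frac1N\sum_{z\text{ on the grid}}\Big(\frac{|g(z)|}{\varepsilon\sqrt N}-R\Big)_+ .$$

All $g(z)$ have the same distribution. By (15) with $\psi=f$, there is $\delta>0$ such that $\mathbb E\Phi\ge3\delta$ for large $n$.

Replacing $\xi$ by $\xi'$ changes $\Delta T$ by at most $\varepsilon m\sqrt N\|\xi-\xi'\|_2$ in the Frobenius norm. So $\Phi$ is a Lipschitz function of $\xi$ with constant $m/\sqrt N$. The Poincaré inequality holds on a product of discs with a constant independent of the number of factors, and it gives $\operatorname{Var}\Phi=O(1/N)$. Thus $\Phi\ge2\delta$ with high probability.

Put $R'=\max\{R+1,m^2/\delta\}$. By (13), the terms with $s_j>R'$ contribute at most $\delta$ to the left-hand side above. Hence at least $\delta N/R'$ of the $s_j$ lie in $[R,R']$. Since $T$ has rank at most $m$, this count changes by at most $2m$ when $\Delta T$ is replaced by $\tilde T$. The sum of any prescribed set of weights has variance $O(1/N)$, so $\hat\nu_0([R,R'])\asymp1$.

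Repeat the argument with $R'+1$ in place of $R$, and so on. This gives $i$ intervals at mutual distance at least one, each of mass $\asymp1$. By (8), $D_i(\hat\nu_0)\asymp1$. Therefore (10) holds for every $I$ with

$$x_i=N^{-i(a+1/2)}. \tag{19}$$

*The coefficients.* Let $e_0\le e_1\le\cdots$ list the numbers $i(a+\frac12)$, $i\ge0$, once each, and the numbers $\frac12+b\min\{1,a+\frac12\}$, $0\le b<m$, twice each. By (11), (18) and (19),

$$\gamma_k\asymp N^{1-(e_k-e_{k-1})}\qquad\text{for every fixed }k. \tag{20}$$

Let $a>1$ and $\tau\asymp\varepsilon N$. A coefficient exceeds $\tau$ if $e_k-e_{k-1}<a$, and it is below $\tau$ if $e_k-e_{k-1}>a$. Up to the value $m-\frac12$ all differences are at most $1$. For $i\ge1$, the value $i(a+\frac12)$ is therefore reached if $i(a+\frac12)-(m-\frac12)<a$, and it is not reached under the opposite strict inequality.

With $\rho=(m-1)/(2a+1)$, this condition reads $i-1<2\rho$. So $\lceil2\rho\rceil\le L-2m\le\lfloor2\rho\rfloor+1$. If $\rho$ is not an integer, this gives $r=m+\lceil\rho\rceil$.

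Now let $a<1/2$. The two lists alternate, and (20) becomes

$$\gamma_{3j-2}\asymp\sqrt N,\qquad\gamma_{3j-1}\asymp N,\qquad\gamma_{3j}\asymp\varepsilon N,\qquad j=1,\dots,m. \tag{21}$$

Every tolerance $\tau=o(\sqrt N)$ accepts these $3m$ coefficients. If also $\tau\ge\|\Delta T\|_2$, Theorem 1(c) gives $L=3m$.

Stopping earlier loses part of the signal. Put $U_i=[u_1\ \cdots\ u_i]$. Weyl's inequality gives

$$\|\tilde T-U_iU_i^*\tilde T\|_2\ge\tilde\sigma_m-\sigma_m(U_i^*\tilde T). \tag{22}$$

The singular values of $U_i^*\tilde T$ are those of the bidiagonal matrix with entries $\gamma_1,\dots,\gamma_{2i}$. If $i<\lfloor3m/2\rfloor$, then by (21) all but at most $m-1$ of these entries are $o(N)$. Hence $\sigma_m(U_i^*\tilde T)=o(N)$, and the right-hand side of (22) is $(1-o(1))\|\tilde T\|_2$.

Finally, allow random restarts and an arbitrary $\tau$. With high probability $\gamma_2,\gamma_3>\gamma_1$, and there are two cases.

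- If $\tau<\gamma_1$, then $u_2$ is retained, and $\|\tilde T^*u_2\|_2^2=\gamma_3^2+\gamma_4^2=o(N^2)$.
- If $\tau\ge\gamma_1$, then either $r=0$, or $u_1$ is the first restart vector. That vector does not depend on $\tau$, and $\|\tilde T^*u_1\|_2\lesssim\|\tilde T\|_F/\sqrt N=o(N)$.

In both cases $r\le m$ forces $\sigma_m(U_r^*\tilde T)=o(N)$, uniformly in $\tau$, and (22) applies again. We collect these conclusions.

**Theorem 4.** *Fix $d\ge1$, $m\ge2$ and $a>0$, $a\ne1/2$. Take unit coefficients, independent uniform nodes, random noise of level $\varepsilon=N^{-a}$ and a random $v_1$. As $n\to\infty$, the Lanczos coefficients obey (20), and the following hold with high probability.*

(a) *If $a>1$, $\tau\asymp\varepsilon N$ and $\frac{m-1}{2a+1}$ is not an integer, then Algorithm 1 returns $r=m+\lceil\frac{m-1}{2a+1}\rceil$. This includes $\tau=\varepsilon\|T\|_F$ and $\tau=\varepsilon\|T\|_2$.*

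(b) *If $a<1/2$ and $\|\Delta T\|_2\le\tau=o(\sqrt N)$, then Algorithm 1 returns $r=\lceil3m/2\rceil$. This includes $\tau=\|\Delta T\|_2$.*

(c) *If $a<1/2$ and no restarts are made, then $\|\tilde T-U_iU_i^*\tilde T\|_2=(1-o(1))\|\tilde T\|_2$ for all $i<\lfloor3m/2\rfloor$.*

(d) *If $a<1/2$, then for all tolerances simultaneously, with or without random restarts, either $r>m$ or $\|\tilde T-U_rU_r^*\tilde T\|_2=(1-o(1))\|\tilde T\|_2$.*

The numerical rank of these matrices is unambiguous, since $\tilde\sigma_1/\tilde\sigma_m\to1$ and $\tilde\sigma_{m+1}/\tilde\sigma_m=o(N^{-1/2})$. Part (c) shows that the extra steps belong to the Krylov space itself, so no other stopping rule for a single run can save them.

## 4 A test example for the restarts

It remains to show that the bound $2m$ in Theorem 2 is attained. Take $m$ nodes on the grid $\frac1{n+1}I_n$ and unit coefficients. Then $T=N\Pi$, where $\Pi$ is an orthogonal projector of rank $m$. Fix $\varepsilon\in(0,1]$ and change only one sample, to $\tilde f(0)=(1+\varepsilon)f(0)$. This gives

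$$\tilde T=N\Pi+\eta I,\qquad\eta=\varepsilon m=\|\Delta T\|_2 .$$

Put $\sigma=N+\eta$ and $w=\|\Pi v_1\|_2^2$. The first run stays in the plane spanned by $\Pi v_1$ and $(I-\Pi)v_1$. A direct calculation in this plane gives

$$\gamma_1^2=w\sigma^2+(1-w)\eta^2,\qquad\gamma_1\gamma_2=\sqrt{w(1-w)}\,(\sigma^2-\eta^2),\qquad\gamma_1\gamma_3=\sigma\eta,\qquad\gamma_4=0 .$$

Let the starting and restart vectors be random, and let $n\to\infty$ with $m$ fixed. Then $w\asymp1/N$, so $\gamma_1\asymp\gamma_3\asymp\sqrt N$ and $\gamma_2\asymp N$. If $\eta\le\tau=o(\sqrt N)$, the run retains two vectors of each kind with high probability. It removes one singular value $\sigma$ and one singular value $\eta$.

The remaining matrix has the same form, so this happens $m$ times. After that only $\eta I$ is left, and the test ends the method. Therefore

$$r=2m\quad\text{with high probability.}$$

The choice $\tau=2\eta$ satisfies (7) for large $n$, so the bound on $r$ in Theorem 2 is sharp. All the planes are exactly invariant, so it does not matter here whether the test is made before or after reorthogonalization.

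The same $T$ shows that the claim in [1], that the restarted process ends exactly at the rank, needs a qualification even without noise. Let $\varepsilon=\tau=0$ and $N\ge2m$. Almost surely, each starting or restart vector has a nonzero component both in the null space and in its complement. Each run then retains three vectors and removes one nonzero singular value. There are $3m$ vectors in total, and $r=\lfloor3m/2\rfloor$.

## 5 Conclusion

For noisy Prony data, the size of the Lanczos bidiagonal factor need not equal the number of terms, even when the noise is arbitrarily small and the problem is well conditioned. With a tolerance at least as large as the perturbation, the sharp upper bound is $\lceil3m/2\rceil$, and random sums with unit coefficients attain it in the regime of Theorem 4(b). With restarts and a tolerance satisfying (7), the sharp bound is $2m$. For fixed $N$ and a random starting vector, raising the tolerance of a single run excludes overestimation only beyond the order $\varepsilon^{1/m}\|T\|_F$.

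The rank should therefore be taken from the singular values of the bidiagonal factor. By Theorem 2, the method with random restarts then succeeds with high probability when (7) holds and $\tau=o(\tilde\sigma_m/\sqrt{mN})$. This correction does not remove the extra steps forced by Theorem 4(c).

We have not treated the borderline exponents $\theta=1/p$ and $a=1/2$, or rounding errors inside the recurrence. The results do not concern the block power method of [1], or the timings reported there.
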